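# BITS PER COORDINATE IN DISTRIBUTED SPARSE OPTIMIZATION: A LOWER BOUND THAT GROWS WITH THE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the communication cost of distributed Frank-Wolfe (FW) algorithms over the ℓ₁-ball can be reduced. For smooth losses in dimension $n$, an $\varepsilon$-optimal point has a description of only $O(\varepsilon^{-1}\log n)$ bits. One may therefore hope that, for large $n$, a fixed number of bits per coordinate suffices for every accuracy. We show that this is false. For small $\varepsilon$, $n\ge1/\varepsilon$ and $2\le T\le\varepsilon^{-1/10}$ agents, every randomized interactive protocol needs $\Omega(nT\sqrt{\log(1/\varepsilon)})$ bits on some normalized distributed LASSO instance, on any network. We complement this with an FW algorithm for smooth convex objectives that uses shared randomness and $O(nT\log T\,\log(1/\varepsilon))$ expected bits once $n$ exceeds a fixed power of $1/\varepsilon$. For fixed $T$ and large $n$, the optimal cost per coordinate thus lies between $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$, up to constants.

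***Index Terms*—** communication complexity, distributed LASSO, Frank-Wolfe algorithm, information complexity

## 1. INTRODUCTION

We are concerned with the number of bits that $T$ agents must exchange to solve

$$\min_{\theta\in\mathbb R^n}\ F(\theta):=\frac1T\sum_{s=1}^T f_s(\theta)\quad\text{s.t.}\quad\theta\in\mathcal C:=\{\theta:\|\theta\|_1\le r\},\tag{1}$$

when only agent $s$ knows $f_s$. The main example is the distributed LASSO, where $f_s(\theta)=\frac12\|y_s-A_s\theta\|_2^2$. The regime of interest has a moderate accuracy $\varepsilon$ and a much larger dimension $n$.

Lafond, Wai and Moulines [1] proposed the DistFW and DeFW algorithms for this regime. These algorithms keep the iterates sparse and transmit a few randomly or extremally selected gradient coordinates per iteration. Each iteration is cheap, but the error bounds grow with $n$. This leaves open how small the *total* cost can be under a better selection rule, or under any other protocol.

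A cost of order $n$ is known to be unavoidable. However, the answer itself is short, so the accuracy might affect only a lower-order term. Our main result rules this out. We construct LASSO instances in which the agents must search the same coordinates about $\sqrt{\log(1/\varepsilon)}$ times, because each search reveals what to look for in the next.

We also show that $O(\log(1/\varepsilon))$ searches always suffice. Hence, for fixed $T$ and large $n$, the factor $\sqrt{\log(1/\varepsilon)}$ can at most be squared. We do not close this remaining gap.

### 1.1. Relation to Prior Work

FW methods with compressed gradients [2, 3] and distributed sketching for the LASSO [4] have cost bounds in which $n$ is multiplied by a power of the inverse accuracy. The algorithm in [5] avoids the factor $n$, but it distributes the columns rather than the losses.

The closest lower bounds are those for sparse and ℓ₁-bounded learning [6–8]. They are at most of order $n$ bits per agent. Larger bounds are known when solutions are dense, such as the $\Omega(n\log(1/\varepsilon))$ bound on a cube [9] and the regression bounds in [10]. Rescaling those problems into the ℓ₁-ball makes the required accuracy shrink with $n$. To our knowledge, no earlier lower bound for (1) gives an unbounded number of bits per coordinate and per agent when $n\to\infty$ first and $\varepsilon\to0$ afterwards.

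Our lower bound uses conditional information and the cut-and-paste identity from [11]. It relies on a linear relation between information and advantage, as in [12], and isolates one agent as in [13]. Chaining set-intersection problems through hidden pointers is due to [14]. The new difficulty here is that all stages must share the variables of one convex program.

The algorithm draws on constraint sampling [15], lazy FW steps [16], analytic-center column generation [17], precision sampling [18], linear hashing of sums [19] and Maurey's sparsification [20].

## 2. COMMUNICATION MODEL AND MAIN RESULTS

The agents are the nodes of a connected network, possibly with an additional hub that holds no data. They share a random seed, and local computation is free. A node's next action is to send on a link, wait on a link, or halt. The choice of action is determined by the seed and the bits that the node has sent and received, so silence carries no information.

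The cost of a protocol is the total number of bits sent. Agent 1 or the hub outputs $\hat\theta\in\mathcal C$. We write $F^\star$ for the optimal value, $\log$ for the binary logarithm, and $z_-=\max\{-z,0\}$.

**Assumption 1** *We have $r=1$. The function $F$ is convex on $\mathbb R^n$, with $\|\nabla F(\theta)-\nabla F(\theta')\|_\infty\le\|\theta-\theta'\|_1$. Moreover, $\|\nabla f_s(\theta)\|_\infty\le1$ for all $s$ and all $\theta\in\mathcal C$.*

The constants are a normalization. With radius $r$, gradient bound $B_1$ and smoothness $L$, the accuracy is measured in units of $\max\{rB_1,r^2L\}$.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c$, $n\ge1/\varepsilon$ and $2\le T\le\varepsilon^{-1/10}$. Suppose that a protocol achieves $F(\hat\theta)-F^\star\le\varepsilon$ with probability at least $2/3$ on every distributed LASSO instance satisfying Assumption 1. Then its expected cost on some such instance is at least*

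$$c\,nT\sqrt{\log(1/\varepsilon)}.\tag{2}$$

*This remains true for instances with $F^\star=0$, at most $1/\varepsilon$ observations per agent, and a minimizer with at most $1/\varepsilon$ nonzero entries.*

**Theorem 2** *Under Assumption 1, for $T\ge2$, $\varepsilon\le1/2$ and any connected network, there is a protocol with $\mathbb E F(\hat\theta)-F^\star\le\varepsilon$ and expected cost*

$$O\Big(T\log T\,\big[\,n\log(1/\varepsilon)+\mathrm{poly}(\log n,1/\varepsilon)\big]\Big).\tag{3}$$

For comparison, two agents can perform one $\varepsilon$-accurate FW linear minimization with $O(n\log\log(1/\varepsilon))$ bits and constant error probability. Indeed, comparing two rounded gradient coordinates is a greater-than problem [21], and $O(n)$ noisy comparisons find a maximum [22]. By Theorem 1, solving the LASSO costs more than any bounded number of such steps.

## 3. LOWER BOUND FOR THE DISTRIBUTED LASSO

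This section proves Theorem 1. For a small absolute constant $c_0$, set

$$k=\lfloor c_0\sqrt{\log(1/\varepsilon)}\rfloor,\quad B=2^k,\quad M=B^k,\quad K=4^{k+1},\quad Q=2^kMK,\quad N=\lfloor n/4\rfloor.$$

We construct an $M\times2N$ matrix $U$. Its rows are the leaves of the $B$-ary tree of depth $k$. Nodes are words over $[B]$, and $\ell|t$ is the prefix of length $t$ of a leaf $\ell$. The columns are split into two halves $\mathcal H_0,\mathcal H_1$ of size $N$, and $\mathcal H_t$ means $\mathcal H_{t\bmod2}$.

**Random Instance:**

1. For each node $v$ and column $j$, draw independent uniform *labels* $\xi_{v,j}\in\{1,3\}$ and $c_{v,j}\in[B]$.
2. Draw $j_t$ uniformly from $\mathcal H_t$, independently for $t=0,\dots,k$. Let $v_0$ be the root, and let $v_{t+1}$ be child number $c_{v_t,j_t}$ of $v_t$.
3. For $t=0,\dots,k$, reset $\xi_{v_t,j_t}$ to $-1$.
4. Define
$$U_{\ell j}=\xi_{\ell,j}\prod_{t=0}^{k-1}\Big(\xi_{\ell|t,\,j}+\mathbf 1\{\ell_{t+1}=c_{\ell|t,\,j}\}\Big).\tag{4}$$
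5. Give agents $2,\dots,T$ independent uniform matrices $X_s\in[Q]^{M\times2N}$. Give agent 1 the matrix $X_1=U-\sum_{s\ge2}X_s$.

All entries satisfy $|U_{\ell j}|\le K$, and columns without a reset are positive. When the $j_t$ are distinct and $t<k$, column $j_t$ vanishes below $v_{t+1}$ and is negative on the other leaves below $v_t$. Elsewhere it is an ordinary column. Finding $j_t$ therefore reveals the subtree in which to search for $j_{t+1}$.

To obtain a LASSO instance, split $\theta$ into $\theta^0\in\mathbb R^{2N}$, vectors $z_1,\dots,z_T\in\mathbb R^M$, and at least one spare coordinate. This is possible for small $c_0$ and $\varepsilon$. Put

$$G=2TQM,\qquad Z=3GM,\qquad\gamma=\tfrac12(4K)^{-k-1},$$

and define

$$\begin{aligned}f_1(\theta)&=\frac1{2Z^2}\Big(\big\|X_1\theta^0+G\textstyle\sum_{s=1}^Tz_s+\gamma\mathbf 1\big\|_2^2+(\mathbf 1^\top\theta-1)^2\Big),\\ f_s(\theta)&=\frac1{2Z^2}\|X_s\theta^0-Gz_s\|_2^2,\qquad s\ge2.\end{aligned}\tag{5}$$

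Every coefficient inside the squares is at most $G$ in magnitude. Thus $y_s$ and the columns of $A_s$ have Euclidean norm at most $1/2$, and Assumption 1 holds.

**Proposition 1** *Suppose that $j_0,\dots,j_k$ are distinct. Then $F^\star=0$, with a minimizer having at most $TM+k+2$ nonzero entries. For small enough $c_0$ and $\varepsilon$, every $\theta\in\mathcal C$ with $F(\theta)\le\varepsilon$ satisfies $\theta^0_{j_k}\ge\beta:=\gamma/(2K)$.*

*Proof.* Take $\theta^0=\sum_tm_te_{j_t}$ with $m_t=(4K)^{-t-1}$. Given a leaf $\ell$, let $v_t$ be its deepest ancestor on the path $v_0,\dots,v_k$. Then $U_{\ell j_i}=0$ for $i<t$, and $U_{\ell j_t}\le-1$. Hence

$$(U\theta^0)_\ell\le-m_t+K\sum_{i>t}m_i\le-m_t/2\le-\gamma.$$

Set $z_s=X_s\theta^0/G$ for $s\ge2$, and $z_1=-(U\theta^0+\gamma\mathbf 1)/G$. These vectors are nonnegative, with $\|\theta^0\|_1\le1/2$ and $\|z_s\|_1\le1/(4T)$. Using a spare coordinate to make $\mathbf 1^\top\theta=1$ gives a feasible point with $F=0$.

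Now let $\theta\in\mathcal C$ have $F(\theta)\le\varepsilon$. Each residual entry in (5) is at most $\eta=Z\sqrt{2T\varepsilon}$ in magnitude. Since $\|\theta\|_1\le1$ and $\mathbf 1^\top\theta\ge1-\eta$, the negative entries of $\theta$ have total magnitude at most $\eta/2$. Adding the agents' residuals in row $v_k$ gives

$$(U\theta^0)_{v_k}+G(z_1)_{v_k}+\gamma\le T\eta.$$

The only negative entry of $U$ in this row is in column $j_k$. Consequently,

$$K\max\{\theta^0_{j_k},0\}\ge\gamma-(T+G/2)\eta\ge\gamma-G\eta.$$

Finally, $G\eta/\gamma\le T^{5/2}2^{O(k^2)}\sqrt\varepsilon\le1/2$ for small $c_0$ and $\varepsilon$. **Q.E.D.**

### 3.1. Communication Cost of Following the Path

Fix an agent $s\ge2$ and call her Alice. She holds the uniform matrix $X=X_s$. A second party, Bob, holds $Y=U-X$. Using independent randomness, he can generate the other agents' matrices and simulate the rest of the network.

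Fix a deterministic protocol between them, extended arbitrarily to all integer inputs. Let $\Pi_\tau$ be its first $\tau$ bits, padded if necessary. Let $P_t$ be the law of the construction when only the first $t$ resets are made. The actual law is $P_{k+1}$.

For $t\le k$, a *level-$t$ block* is a pair $(v,j)$ with $v$ at depth $t$ and $j\in\mathcal H_t$. Its two *shares* are the restrictions of column $j$ of $X$ and of $Y$ to the leaves below $v$. Let $W_v$ collect both shares of all blocks $(v,j)$ with $j\in\mathcal H_t$. Define side information $S_t$ consisting of:

- (i) $j_0,\dots,j_{t-1}$ and all labels at depths less than $t$, which together determine $v_t$;
- (ii) all labels and all entries of $X,Y$ in the columns outside $\mathcal H_t$;
- (iii) for each level-$t$ block, a fresh fair coin, together with Alice's share on heads and Bob's share on tails;
- (iv) $W_v$ for each sibling $v$ that precedes $v_t$.

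Under $P_t$ and given $S_t$, the level-$t$ blocks are independent, and each has at most one unrevealed share. We track the mutual information

$$I_t(\tau):=I(\Pi_\tau;W_{v_t}\mid S_t)\quad\text{under }P_t.\tag{6}$$

The plan is to show that reset $t$ goes unnoticed while $I_t$ is small, and that $I_{t+1}$ grows slowly until this reset is noticed.

Let $R$ consist of $j_t$ and $S_t$, with the coin and the revealed share of block $(v_t,j_t)$ deleted. Reset $t$ affects only this block, so $R$ has the same law under $P_t$ and $P_{t+1}$. Given $R$, let $\nu$ and $\nu^*$ be the respective laws of the block's shares $(x,y)$.

Let $\Gamma(x,y)$ be the law of $\Pi_\tau$, given $R$, when this block is set to $(x,y)$. The other unrevealed shares act as independent private randomness. Therefore

$$\Gamma(x,y)(\pi)=a_\pi(x)\,b_\pi(y)\tag{7}$$

for nonnegative functions $a_\pi,b_\pi$ depending on $R$. Let $\Gamma(x,\cdot)$ be the average of $\Gamma(x,y)$ under $\nu(dy\mid x)$, and define $\Gamma(\cdot,y)$ symmetrically. Outside the supports of the marginals of $\nu$, choose these laws arbitrarily.

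Write $h^2(P,P')=\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$. The Hellinger distance $h$ is a metric, and $h^2$ is at most the Kullback-Leibler divergence. Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, we also have

$$\mathbb E_Pg\le2\,\mathbb E_{P'}g+2h^2(P,P')\qquad\text{for }0\le g\le1.\tag{8}$$

Set $\zeta=2^{-k}$ and

$$e(x,y)=h^2\big(\Gamma(x,y),\Gamma(x,\cdot)\big)+h^2\big(\Gamma(x,y),\Gamma(\cdot,y)\big)\le4.$$

**Fact 1** Shifting a uniform share by an integer vector with entries in $[-K,K]$ changes its law by at most $MK/Q=\zeta$ in total variation. In particular, given all labels, the law of Bob's share $y$ is within $\zeta$ of the law of $-x$.

**Proposition 2** *For $t\le k$, we have $\mathbb E_{P_{t+1}}e(x,y)\le456\,(I_t(\tau)/N+\zeta)$.*

*Proof.* Under $P_t$, the index $j_t$ is uniform and independent of the inputs and of $S_t$. Averaging over the deleted coin, and using the conditional independence of the blocks, gives

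$$\begin{aligned}\mathbb E_{P_t}e&\le I(\Pi_\tau;y\mid x,R)+I(\Pi_\tau;x\mid y,R)\\&=\frac2N\sum_{j\in\mathcal H_t}I\big(\Pi_\tau;\text{shares of }(v_t,j)\mid S_t\big)\le\frac{2I_t(\tau)}N.\end{aligned}\tag{9}$$

Fix all labels except $\xi=\xi_{v_t,j_t}$. By (4), the entries of $U$ in the block are affine in $\xi$. They increase by the same integer vector $d$ when $\xi$ goes from $-1$ to $1$ and from $1$ to $3$, and $\|d\|_\infty\le K$.

For $(x,y)\sim\nu^*$, put $x'=x+d$ and $y'=y+d$. By Fact 1, the laws of $(x',y)$ and $(x,y')$ are within $\zeta$ of $\nu(\cdot\mid\xi=1)$. The law of $(x',y')$ is within $\zeta$ of $\nu(\cdot\mid\xi=3)$. Let $e_1,e_2,e_3$ be the values of $e$ at these three pairs, in this order. Each conditioning event has probability $1/2$, so (9) gives $\mathbb Ee_i\le4I_t(\tau)/N+4\zeta$.

The factorization (7) and the triangle inequality yield

$$h\big(\Gamma(x,y),\Gamma(x',y')\big)=h\big(\Gamma(x',y),\Gamma(x,y')\big)\le\sqrt{e_1}+\sqrt{e_2}+2\sqrt{e_3}.$$

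Continuing from $\Gamma(x',y')$ to $\Gamma(x,y')$ and then to $\Gamma(x,\cdot)$, we obtain

$$h\big(\Gamma(x,y),\Gamma(x,\cdot)\big)\le\sqrt{e_1}+3\sqrt{e_2}+3\sqrt{e_3}.$$

A symmetric bound holds for $\Gamma(\cdot,y)$. By Cauchy-Schwarz, $e(x,y)\le38(e_1+e_2+e_3)$. Taking expectations proves the claim. **Q.E.D.**

**Proposition 3** *With $C_0=1000$, for all $t\le k$ and $\tau\ge0$,*

$$I_t(\tau)/N+\zeta\le2^{-t}\exp(2C_0\tau/N).\tag{10}$$

*Proof.* Fix $t<k$ and work under $P_{t+1}$. We bound the increment

$$I_{t+1}(\tau+1)-I_{t+1}(\tau)=I(\text{bit }\tau+1;\,W_{v_{t+1}}\mid\Pi_\tau,S_{t+1}).$$

Let $S^\circ$ consist of $v_t$, the labels at depths at most $t$ in $\mathcal H_{t+1}$, and item (iii) of $S_{t+1}$. Condition on items (i)–(iii) of $S_{t+1}$ and on $\Pi_\tau=\pi$. Alice's and Bob's unrevealed shares remain independent. The law of Alice's unrevealed shares depends only on $\pi$, $S^\circ$ and her entries $X_{\mathcal H_t}$ in the other half.

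Suppose that Alice speaks after $\pi$. In this conditional law, define

$$g_c=I(\text{next bit};\,W_{v_tc}\mid W_{v_t1},\dots,W_{v_t(c-1)}),\qquad c\in[B].$$

Set $g_c=0$ if she does not speak. Bob's unrevealed shares are independent of Alice's shares and of her bit, so $g_c$ is a function of $(\pi,S^\circ,X_{\mathcal H_t})$. The chain rule gives $\sum_cg_c\le1$. Alice's contribution to the increment is $\mathbb Eg_{c^*}$, where $c^*=c_{v_t,j_t}$.

To evaluate this expectation, condition instead on $R$, on $\pi$, and on the labels and shares $(x,y)$ of block $(v_t,j_t)$. Because the halves alternate, $R$ contains all the data in $\mathcal H_{t+1}$. Thus $S^\circ$ is a function of $R$ and fresh coins. The conditional law of $X_{\mathcal H_t}$ depends only on $(R,x,\pi)$.

The conditional mean of $g_c$ is therefore a function $\bar g_c(R,x,\pi)$, which we set to zero where it is undefined. It satisfies $\sum_c\bar g_c\le1$. By (8),

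$$\mathbb Eg_{c^*}\le2\,\mathbb E\sum_\pi\Gamma(x,\cdot)(\pi)\,\bar g_{c^*}(R,x,\pi)+2\,\mathbb Eh^2\big(\Gamma(x,y),\Gamma(x,\cdot)\big).$$

The label $c^*$ is uniform and independent of $(R,x)$, so the first term is at most $2/B$. The same argument applies to Bob, with first term at most $2/B+2\zeta$ by Fact 1. Since $1/B=\zeta$, Proposition 2 gives

$$I_{t+1}(\tau+1)-I_{t+1}(\tau)\le6\zeta+2\,\mathbb Ee\le C_0\,(I_t(\tau)/N+\zeta).$$

Now (10) holds for $t=0$, because $I_0(\tau)\le\tau$. If it holds for some $t<k$, summing the increments gives

$$I_{t+1}(\tau)/N+\zeta\le\zeta+2^{-t-1}\big(\exp(2C_0\tau/N)-1\big).$$

As $\zeta\le2^{-t-1}$, the induction is complete. **Q.E.D.**

*Proof of Theorem 1.* Suppose first that after $\tau$ bits Bob outputs a list of at most $1/\beta$ columns. Use the notation above with $t=k$. Given $(R,x,y,\pi)$, the probability that his list contains $j_k$ is a function $\psi(R,y,\pi)$. By (8),

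$$P_{k+1}(j_k\text{ is listed})\le2\,\mathbb E_{P_{k+1}}\sum_\pi\Gamma(\cdot,y)(\pi)\,\psi(R,y,\pi)+2\,\mathbb E_{P_{k+1}}e.$$

By Fact 1, replacing $P_{k+1}$ with $P_k$ changes the first expectation by at most $2\zeta$. It then equals $P_k(j_k\text{ is listed})$. This is at most $1/(\beta N)$, since $j_k$ is independent of the inputs under $P_k$. Propositions 2 and 3 now give

$$P_{k+1}(j_k\text{ is listed})\le\frac2{\beta N}+C_0\,2^{-k}\exp(2C_0\tau/N).\tag{11}$$

Consider a network protocol as in the theorem. Suppose that its expected cost is at most $c_1nTk$ on the random instance conditioned on distinct $j_t$. These instances have all the properties stated in the theorem. Each bit involves two nodes, so some agent $s\ge2$ sends and receives at most $4c_1nk$ bits in expectation.

Take this agent as Alice, and stop after $\tau=\lceil24c_1nk\rceil$ bits. Bob lists the columns with $\hat\theta^0_j\ge\beta$, or outputs an empty list if the protocol was stopped. By Markov's inequality and Proposition 1, he succeeds under $P_{k+1}$ with probability at least

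$$\Big(\frac23-\frac16\Big)\Big(1-\frac{(k+1)^2}N\Big)\ge\frac13.$$

We can fix the seed and Bob's additional randomness while preserving this bound.

For small $c_0$ we have $1/\beta=2^{O(k^2)}\le\varepsilon^{-1/2}$, while $N\ge n/5\ge1/(5\varepsilon)$. For a small absolute constant $c_1$, the right side of (11) is therefore $O(\sqrt\varepsilon+2^{-k/2})$. This is a contradiction when $\varepsilon$ is small. **Q.E.D.**

## 4. AN FW ALGORITHM WITH LOGARITHMIC COST PER COORDINATE

This section proves Theorem 2. We abbreviate $\mathrm{poly}(\log n,1/\varepsilon)$ to poly. We may assume that $n\ge C/\varepsilon$ for a large constant $C$, since otherwise FW with dense rounded gradients already meets (3). Sums are computed along a spanning tree, and the results are broadcast.

Let $q=2n$. A vector is *shared* if it is the average of vectors held by the agents. If the agents round their vectors to integers, the integer sum divided by $T$ is within $1/2$ of the shared vector in each coordinate.

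**Fact 2** (a) Given a known bound $\|z\|_1\le aq$ with $a\ge1$, a shared $z\in\mathbb R^q$ can be learned within $1/2$ per coordinate using $O(Tq\log(Ta))$ bits. (b) Whether a sum of the agents' integers lies in a given set of size $O(T)$ can be tested with $O(T\log(T/\delta))$ bits. The test has no false negatives, and false positives have probability at most $\delta$.

For (a), the integer sum lies in a known set $\mathcal Y$ of size $(O(Ta))^q$. By a union bound, some linear form modulo a prime between $|\mathcal Y|^2$ and $2|\mathcal Y|^2$ is injective on $\mathcal Y$. The agents add their values of this form.

For (b), the agents multiply their integers by a common uniform $\alpha\in[0,1)$ and add the results modulo 1, at precision of order $\delta/T^2$. This works because every nonzero integer multiple of $\alpha$ is uniform modulo 1.

In place of the coordinate selection in [1], we use a *probe*. It selects a coordinate with probability proportional to its negative part, and its expected cost does not depend on $n$.

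**Proposition 4** *Let $v\in\mathbb R^q$ be shared, with $\|v\|_1\le aq$ for a known $a\ge1$ and $\|v_-\|_1\le q/\log^4q$. There is a protocol of expected cost $O(T\log T)$ that returns at most one index. It returns each $j$ with probability at least $c_2(v_j)_-/(aq)$, where $c_2>0$ is absolute.*

*Proof.* Using the seed, draw independent $\omega_j$ with $\mathbb P(\omega_j\ge z)=1/z$ for $z\ge1$. Set $V_j=v_j\omega_j/(1000aq)$ and $p_j=|v_j|/(1000aq)$. Give each index a random binary string of length $D=\lceil3\log q\rceil$. A depth-$d$ *bucket* consists of the indices with a given prefix of length $d$, and its sum is $\Sigma=\sum V_j$. For each $d$, also generate an independent copy $\Sigma'_d$ of a depth-$d$ bucket sum.

A bucket *passes* if Fact 2(b), with $\delta=4^{-d}/1000$, reports that the rounded value of $\Sigma-\Sigma'_d$ lies in $[-7,-2]$. Test the root bucket, and then repeatedly test the two children of the current bucket. Stop unless exactly one tested bucket passes. If a singleton passes at depth $D$, return its index.

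Let $\Sigma^+$ be the part of a bucket sum coming from $v_j\ge0$. Let $\mu_d$ be its mean after each term is truncated at 1. We have $\mathbb P(|V_j|>1)=p_j$ and $\mathbb E\min\{|V_j|,1\}^2\le2p_j$. Chebyshev's inequality gives the first bound below:

$$\mathbb P\big(|\Sigma^+-\mu_d|>\tfrac14\big)\le0.033\cdot2^{-d},\qquad\mathbb P\big(\Sigma^+<\mu_d-\tfrac14\big)\le\exp(-15\cdot2^d).\tag{12}$$

The second follows from the inequality $\mathbb P(\sum_iZ_i\le\sum_i\mathbb EZ_i-z)\le\exp(-z^2/(2\sum_i\mathbb EZ_i^2))$ for independent nonnegative variables [23].

Next, $\mathbb E\min\{|V_j|,1\}=p_j(1+\ln(1/p_j))$. By concavity and Markov's inequality, the negative $V_j$ have total magnitude greater than $1/4$ with probability $O(\log^{-3}q)$.

Apart from this event and test errors, a depth-$d$ bucket can pass only if $\Sigma'_d>\mu_d+1/4$ or its own $\Sigma^+$ is below $\mu_d-1/4$. By (12) and a union bound over the $2^d$ buckets, some tested bucket passes at depth $d$ with probability $O(2^{-d}+\log^{-3}q)$. The next depth costs $O(T(d+\log T))$ bits. Summing over $d$ proves the cost bound.

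Finally, fix $j$ with $v_j<0$. Condition on its string and on $V_j\in[-5,-4]$, an event of probability $p_j/20$. With probability at least $1/2$, all of the following hold:

- At every depth, the positive parts of $j$'s bucket, of its sibling and of $\Sigma'_d$ are within $1/4$ of $\mu_d$.
- The other negative terms contribute at most $1/4$ in magnitude to each of these sums.
- No sibling test errs, and no other index has $j$'s string.

In that case exactly the buckets containing $j$ pass, and $j$ is returned. **Q.E.D.**

We now describe the algorithm. Represent points of $\mathcal C$ as convex combinations of its $q$ vertices, with weight vector $x$, and let $f(x)$ be the corresponding value of $F$. Then $f$ is convex and 1-smooth in the ℓ₁-norm on $\mathbb R^q$. The vector with entries

$$\phi_j(x)=\langle\nabla f(x),e_j-x\rangle\in[-2,2]$$

is shared whenever all agents know $x$.

Draw $m=\mathrm{poly}$ uniform indices $i_1,\dots,i_m$, with $m$ specified in Proposition 5. Let $n_j$ count the occurrences of $j$. For $\lambda>0$, define

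$$u(x)=\phi(x)+2\lambda\mathbf 1,\qquad f_\lambda(x)=f(x)-\frac\lambda m\sum_{l=1}^m\ln(x_{i_l}+\lambda/m).$$

The agents maintain a working set $\mathcal W$ containing the sample and the support of $x$. To *center* $x$, they estimate $\langle\nabla f_\lambda(x),e_j-x\rangle$ within $\lambda/8$ for all $j\in\mathcal W$. While some estimate is at most $-\lambda/2$, they take an FW step of size $\lambda^2/(40m^2)$ towards that vertex and estimate again.

The curvature of $f_\lambda$ along such a step is at most $5m^2/\lambda$. Each step therefore decreases $f_\lambda$ by $\Omega(\lambda^3/m^2)$. On termination, all the directional derivatives are at least $-\lambda$, which implies

$$u_j(x)\ge\frac{\lambda n_j}{m(x_j+\lambda/m)}\ge0,\qquad j\in\mathcal W.\tag{13}$$

Initialize $x=e_{i_1}$, $\mathcal W=\{i_1,\dots,i_m\}$ and scales $w=\mathbf 1$. Run the following phase for $\lambda=1,\frac12,\dots,\lambda_*$, where $\lambda_*$ is the first value not exceeding $\varepsilon/8$. Division of vectors is coordinatewise.

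**Probing FW Algorithm (one phase):**

1. Center $x$ and compute an integer $a$ with $\|u(x)/w\|_1\le aq$, as in (15) below.
2. Perform $\lceil32q/c_2\rceil$ rounds. In each round, run $a$ probes on $u(x)/w$. Estimate $u_j(x)$ within $\lambda/8$ for each returned $j$, and add $j$ to $\mathcal W$ if the estimate is at most $\lambda/8$. If $\mathcal W$ has changed, repeat Step 1 before the next round.
3. Let $\bar x$ and $\bar u$ be the averages of $x$ and $u(x)$ over the rounds. Use Fact 2(a) to learn $\hat u$ with $|\hat u_j-\bar u_j|\le w_j/16$.
4. Replace $w_j$ with $w_j^+=|\hat u_j|+w_j/16+\lambda$.

The output is the point represented by the last $\bar x$. Step 4 ensures that

$$|\bar u_j|+\lambda\le w_j^+\le|\bar u_j|+w_j/8+\lambda.\tag{14}$$

### 4.1. Convergence and Communication Cost

The barrier controls only the sampled coordinates. The next proposition transfers this control to the whole vector.

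**Proposition 5** *For some $m=\mathrm{poly}$, the following holds with probability at least $1-1/n$. Let $b,b'$ be any vectors in the convex hull of $\{\phi(x)\}$, where $x$ ranges over the simplex, and let $\lambda$ be any phase value. Then each of the quantities*

$$(b_j+2\lambda)_-\qquad\text{and}\qquad\frac{|b_j+2\lambda|}{|b'_j+4\lambda|+2\lambda}$$

*has a sample average within $\lambda_*/\log^4q$ of its average over all $j\in[q]$.*

*Proof.* Let $\hat x$ be the average of $l$ vertices drawn independently according to $x$. Adding the centered draws one at a time and using smoothness gives $\mathbb Ef(\hat x)\le f(x)+2/l$. Convexity and smoothness on $\mathbb R^q$ also give

$$\tfrac12\|\nabla f(\hat x)-\nabla f(x)\|_\infty^2\le f(\hat x)-f(x)-\langle\nabla f(x),\hat x-x\rangle.$$

Thus the gradients are covered by $q^l$ balls of ℓ∞-radius $2/\sqrt l$. The vector $\phi(x)$ differs from the gradient by a bounded multiple of $\mathbf 1$. By Hoeffding's inequality, any convex combination of such vectors is within $\eta$ of an average of $O(\eta^{-2}\log q)$ of them.

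The convex hull therefore has an $\eta$-net whose size has logarithm $\mathrm{poly}(\log q,1/\eta)$. Both quantities in the statement are $O(1/\lambda_*)$ and have Lipschitz constant $O(\lambda_*^{-2})$. Hoeffding's inequality and a union bound over pairs of net points and phases finish the proof. **Q.E.D.**

*Proof of Theorem 2.* Condition on a sample satisfying Proposition 5.

We first check the hypotheses of Proposition 4. At a centered point, (13) shows that $u(x)$ is nonnegative on the sample. Since $w\ge\lambda_*$, it follows that $\|(u(x)/w)_-\|_1\le q/\log^4q$. In the first phase we may take $a=4$.

In a later phase, let $\bar x',\bar u'$ and $\lambda'=2\lambda$ refer to the preceding phase. By (13) and Jensen's inequality, every sampled $j$ satisfies

$$\bar u'_j\ge\frac{\lambda'n_j}{m(\bar x'_j+\lambda'/m)}.$$

Also $0\le u_j(x)\le4$ on $\mathcal W$, which contains the support of $\bar x'$. The sample average of $|u_j(x)|/(|\bar u'_j|+\lambda')$ is therefore at most $4+\langle u(x),\bar x'\rangle/\lambda'$.

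Apply Proposition 5 and (14). The agents can estimate this inner product on $\mathcal W$, and so can choose an integer $a$ with

$$\frac{\|u(x)/w\|_1}q\le5+\frac{\langle u(x),\bar x'\rangle}{\lambda'}\le a\le8+\frac{f(\bar x')-F^\star}{\lambda'}.\tag{15}$$

The last inequality uses $\langle u(x),\bar x'\rangle\le f(\bar x')-f(x)+\lambda'$.

Next we prove convergence. Condition on the history at the start of a phase. If $u_j(x)<0$ in some round, then $j\notin\mathcal W$ by (13). Since $(u_j(x))_-/w_j\le q$, the $a$ probes add $j$ with probability at least $c_2(u_j(x))_-/(2qw_j)$. An index can be added only once. Summing over the rounds gives

$$\mathbb E(\bar u_j)_-\le w_j/16.$$

Fix a minimizer $x^\star$ and put $\Phi=\langle x^\star,w\rangle$. Convexity gives $\langle x^\star,\bar u\rangle\le F^\star-f(\bar x)+2\lambda$. Since $|\bar u|=\bar u+2\bar u_-$,

$$\mathbb E\big[f(\bar x)-F^\star+\langle x^\star,|\bar u|\rangle\big]\le2\lambda+\Phi/8.\tag{16}$$

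Together with (14), this yields $\mathbb E\Phi^+\le3\lambda+\Phi/4$. Initially $\Phi=1$, so induction gives $\mathbb E\Phi\le12\lambda$ at the start of each phase. Hence

$$\mathbb Ef(\bar x)-F^\star\le3.5\,\lambda.\tag{17}$$

It remains to count bits. The upper bound on $a$ in (15) is fixed at the start of a phase, and by (17) its expectation is at most 12. The probes and Step 3 therefore cost $O(nT\log T)$ expected bits per phase. This includes checking returned indices, since the proof of Proposition 4 shows that a probe returns one with probability $O(\log^{-3}q)$.

Each phase has only poly FW steps, because $f_\lambda$ has range at most $2+\lambda\ln(1+m/\lambda)$ on the simplex. A newly added index has $u_j(x)\le\lambda/4$, so its directional derivative is at most $-3\lambda/4$. Every round that enlarges $\mathcal W$ thus triggers a step, and it adds at most $a=O(1/\varepsilon)$ indices. Consequently $|\mathcal W|=\mathrm{poly}$, and all centering costs $T\log T\cdot\mathrm{poly}$ bits.

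If the sample fails Proposition 5, let a failed decoding return zero. The cost is then at most $nT\log T\cdot\mathrm{poly}$, and the error is at most 2. This event has probability at most $1/n$. Summing over the $O(\log(1/\varepsilon))$ phases proves (3), and the expected error is at most $3.5\lambda_*+2/n\le\varepsilon$. **Q.E.D.**

## 5. CONCLUSIONS

We have shown that no refinement of DistFW or DeFW, and no other protocol, solves every normalized distributed LASSO with a number of bits per coordinate that is independent of the accuracy. For a fixed number of agents, a large budget of $b$ bits per coordinate and sufficiently high dimension, the best worst-case accuracy under Assumption 1 lies between $2^{-O(b^2)}$ and $2^{-\Omega(b)}$. The upper bound counts bits only; we make no claim about its running time or latency.

The square root in Theorem 1 arises because the weights in Proposition 1 decrease by a factor $2^{\Theta(k)}$ at each of $k$ levels. Whether this loss is inherent remains open.
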